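# Identifying Spillovers with Missing Network Links: A Proof by Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang (2020) shows that treatment and spillover effects can be recovered from the incoming and outgoing links of a partially observed network. Recovery is exact when degrees are bounded. Otherwise, the error is at most proportional to the probability of a large degree. We give a short, self-contained proof of this theorem. The true joint distribution of the observed and latent degrees, and its approximation by matrix diagonalization, are two values of one explicit rational function. It therefore suffices to compare the arguments of that function, and no perturbation theory for eigenvectors or matrix inverses is needed. The proof covers directed and undirected networks. It also removes the assumption that orders the eigenvectors and yields a closed-form expression for the effects.

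## 1 Introduction

Network surveys miss links, so both the number of a unit's neighbors and the number of its treated neighbors are undercounted. Zhang (2020) corrects the resulting bias by using the observed out-degree and in-degree as two measures of the true degree. The main result of that paper is its Theorem 4.4, together with Theorem 4.3 and Corollary 4.5. If the true degree exceeds $K$ with probability at most $\Delta$, then matrix diagonalization on $\{0,\dots,K\}$ recovers the conditional average structural function (CASF) with error $O(\Delta)$. If $\Delta=0$, the CASF is point identified. We reprove all three statements for the same approximation.

The method computes eigenvectors, normalizes them, inverts the eigenvector matrix to find the degree distribution, and applies Bayes' rule. The original proof follows the error through each operation. It uses five lemmas on conditional distributions, a perturbation bound for inverses (Stewart and Sun, 1990), and the analytic dependence of eigenvectors on a matrix (Andrew, Chu and Lancaster, 1993).

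Our proof observes that these operations, taken together, merely split the observed degree distribution into a sum of eigenvectors. Lagrange interpolation gives the summands explicitly as products of $K+1$ factors, and truncation moves each factor by $O(\Delta)$. What remains is one conditioning argument, one determinant, and one triangular system.

This paper is related to work on diagonalization in latent variable models. The observable matrix that we use comes from Chang (1996) and Hu (2008). Anandkumar, Hsu and Kakade (2012) give quantitative bounds for this method. They bound the perturbed eigenvectors and recover the mixing weights in a further step, and our formula replaces both steps. The binomial weights and their triangular form are due to Zhang (2020). Triangular measurement structures were used earlier by Hu and Sasaki (2017).

The interpolation identity itself is classical: it is Sylvester's formula for spectral projections (Horn and Johnson, 1991, Chapter 6). Its closest earlier use in this area that we know of is by Gordon, Mazaheri, Rabani and Schulman (2021). They iterate an observable operator to generate powers of latent means, find the means by a Prony-type method, and solve a Vandermonde system. We add two observations. Zhang's approximation is exactly an interpolation formula, even when truncation misspecifies the mixture. Moreover, because links are only lost, the interpolation nodes can be read from the diagonal of the observable matrix.

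Section 2 gives the model and Section 3 computes the observable moments. Section 4 states the main results, and Section 5 concludes. The appendix contains two examples and all proofs.

## 2 Model Setup

### 2.1 Outcomes and Observed Links

Unit $i$ has a finite set of true neighbors $\mathcal N^*$, with $i\notin\mathcal N^*$. We observe outgoing neighbors $\mathcal N\subseteq\mathcal N^*$ and incoming neighbors $\tilde{\mathcal N}$. The network may be directed, so $\tilde{\mathcal N}$ need not lie in $\mathcal N^*$. The sizes of these three sets are $T^*$, $T$ and $\tilde T$.

Each unit $j$ has a binary treatment $D_j$. Put $D=D_i$, $S^*=\sum_{j\in\mathcal N^*}D_j$ and $S=\sum_{j\in\mathcal N}D_j$. The outcome of unit $i$ is
$$Y=r(D,S^*,T^*,Z,\varepsilon),$$
where $r$ is unknown, $Z$ is observed and $\varepsilon$ is not.

All probabilities and expectations below are conditional on $Z=z$, which we suppress. The CASF and its observable counterpart are
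$$m^*(d,t,k)=\mathbb E[r(d,t,k,z,\varepsilon)\mid T^*=k],\qquad m(d,s,n)=\mathbb E[Y\mid D=d,S=s,T=n].$$
Treatment and spillover effects are differences of $m^*$ in its first and second arguments.

Choose a real function $\varpi$, and suppose that $Y$ and $\varpi(Y)$ are integrable. The latent quantities are
$$\pi_k=P(T^*=k),\qquad \lambda_k=\mathbb E[\varpi(Y)\mid T^*=k],\qquad J_{nk}=P(T=n,T^*=k),$$
$$Q_{nk}=P(T=n\mid T^*=k),\qquad \tilde Q_{lk}=P(\tilde T=l\mid T^*=k).$$
The observable ones are
$$p_n=P(T=n),\qquad F_{nl}=P(T=n,\tilde T=l),\qquad G_{nl}=\mathbb E\big[\varpi(Y)1\{T=n,\tilde T=l\}\big].$$

Fix $K\ge1$. Without subscripts, each of these symbols denotes the vector or matrix with indices in $\{0,\dots,K\}$. Thus $J=Q\operatorname{diag}(\pi)$. Since $T\le T^*$, the matrix $Q$ is upper triangular and its columns sum to one.

### 2.2 Assumptions

Let $\delta,L>0$ and $\Delta\in[0,1]$ be constants that do not depend on $z$.

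**Assumption 1 (Randomized Treatment).** *The $D_j$ are i.i.d. Bernoulli$(\rho)$ with $0<\rho<1$. The collection $\{D_j\}$ is independent of $(\varepsilon,Z,\mathcal N^*,\mathcal N,\tilde{\mathcal N})$.*

**Assumption 2 (Nondifferential Errors and Exclusion).** *Given $(T^*,Z)$, the variables $\varepsilon$, $T$ and $\tilde T$ are mutually independent.*

**Assumption 3 (Sparsity and Invertibility).** *For every $z$, we have $P(T^*>K)\le\Delta$, and $\pi_k,p_k\ge\delta$ for $k\le K$. The smallest singular values of $Q$ and $F$ are at least $\delta$.*

**Assumption 4 (Bounded and Distinct Means).** *For every $z$, we have $|m^*|\le L$ and $|\lambda_k|\le L$ on the whole degree support, and*
$$g(z):=\min_{0\le j<k\le K}|\lambda_j-\lambda_k|>0.$$

These are hypotheses of Zhang's Theorem 4.4, taken from Assumptions 1, 2 and 4–7 of that paper and its bound on $m^*$. We do not use its ordering condition (Assumption 8) or its singular value bound for $\tilde Q$. Its identical-distribution conditions serve to make the quantities above common to all units. They are not needed for an argument about one unit.

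The independence conditions are written jointly, which is how the proofs of Zhang's Lemmas B.2 and B.5 use them. Example A.1 shows that the theorem is false if the two network measures are only assumed nondifferential one at a time.

## 3 Observable Moments under Missing Links

Let $b_n(s)=\binom ns\rho^s(1-\rho)^{n-s}$ when $0\le s\le n$, and let $b_n(s)=0$ for all other integers $n,s$. The following lemma contains all the probability that we need.

**Lemma 3.1 (Mixture Representation).** *Under Assumptions 1–4, for $0\le n,l\le K$ and $0\le s\le n$,*
$$F_{nl}=\sum_k J_{nk}\tilde Q_{lk},\qquad G_{nl}=\sum_k J_{nk}\lambda_k\tilde Q_{lk},\tag{1}$$
$$m(d,s,n)=\sum_k\sum_{t=0}^k b_{k-n}(t-s)\,\frac{J_{nk}}{p_n}\,m^*(d,t,k),\tag{2}$$
*where $k$ runs over the whole support of $T^*$.*

Equation (2) is Zhang's mixture formula. The only unknown part of its weights is $J$, which we now recover.

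## 4 Main Results

We first express $J$ and its approximation through one formula. We then bound their difference and solve (2) for the CASF.

### 4.1 An Interpolation Formula for the Weights

Let $H=GF^{-1}$. Zhang's method forms the matrix $Q^a$ of eigenvectors of $H$, each scaled to sum to one, and approximates $\pi$ by $(Q^a)^{-1}p$. Its approximation of $P(T^*=k\mid T=n)$ is then $J^a_{nk}/p_n$, where
$$J^a=Q^a\operatorname{diag}\big((Q^a)^{-1}p\big).$$
The columns of $J^a$ are eigenvectors of $H$, and they add up to $p$.

Such a decomposition can be written explicitly. For a square matrix $B$, distinct numbers $x=(x_0,\dots,x_K)$ and a vector $v$, let $\Phi(B,x,v)$ be the matrix whose column $k$ is
$$\prod_{j\ne k}\frac{B-x_jI}{x_k-x_j}\;v.$$
Writing $\mathbf 1$ for the vector of ones, we have
$$BU=U\operatorname{diag}(x)\quad\Longrightarrow\quad \Phi(B,x,U\mathbf 1)=U.\tag{3}$$
Indeed, the $k$-th product fixes column $k$ of $U$ and annihilates the other columns.

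Put $\Lambda=\operatorname{diag}(\lambda)$ and $H^0=Q\Lambda Q^{-1}$. Diagonal matrices commute, so $H^0J=J\Lambda$. If $H$ has distinct eigenvalues $\mu=(\mu_0,\dots,\mu_K)$ and $Q^a$ exists, then (3) gives
$$J=\Phi(H^0,\lambda,J\mathbf 1),\qquad J^a=\Phi(H,\mu,p).$$
The proof consists of showing that these two lists of arguments differ by $O(\Delta)$.

The matrix $H^0$ is upper triangular with diagonal $\lambda$. This suggests a second approximation, which uses neither eigenvalues nor eigenvectors:
$$J^c=\Phi(H,h,p),\qquad h=(H_{00},\dots,H_{KK}).$$

### 4.2 Accuracy of the Weights

Fix $g>0$. We write $O(\Delta)$ for a quantity of norm at most $C\Delta$, and say that $\Delta$ is *small* if $\Delta\le\Delta_0$. The positive constants $C$ and $\Delta_0$, and all bounds meant by the word "bounded", depend only on $(K,\delta,L,g)$.

**Theorem 4.1 (Recovery of the Weights).** *Let Assumptions 1–4 hold with $\Delta$ small. Uniformly over all $z$ with $g(z)\ge g$:*

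*(a) The eigenvalues of $H$ are real and distinct. If $\mu_k$ denotes the one nearest to $H_{kk}$, then $\mu=\lambda+O(\Delta)$. With its columns in this order, $Q^a$ exists, is invertible, and equals $Q+O(\Delta)$.*

*(b) Both $J^a$ and $J^c$ are well defined and equal $J+O(\Delta)$. In particular,*
$$J^a_{nk}/p_n=P(T^*=k\mid T=n)+O(\Delta),\qquad 0\le n,k\le K.$$

The last display is Zhang's Theorem 4.3. The order in (a) is also the one in the original proof, which orders the eigenvectors of $H^0$ and carries the labels to $H$ by continuity.

Zhang's Assumption 8 supplies one of three ordering rules:

- each column of $Q$ has its strict maximum on the diagonal;
- $Q_{0k}$ is strictly monotone in $k$, in a known direction;
- $\lambda_k$ is strictly monotone in $k$, in a known direction.

Applying such a rule directly to $(Q^a,\mu)$ again gives our order. By (a), our order satisfies the rule's strict inequalities once $\Delta$ is small relative to their slack, and at most one order can satisfy them. Since $H_{kk}$ is observable, no rule has to be assumed.

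### 4.3 Identification of the CASF

List the pairs $(s,n)$ with $0\le s\le n\le K$ by increasing $n$, and then by increasing $s$. Let $M_d$ and $M_d^*$ stack $m(d,s,n)$ and $m^*(d,s,n)$ in this order. For a $(K+1)\times(K+1)$ matrix $X$, define
$$W(X)_{(s,n),(t,k)}=b_{k-n}(t-s)\,X_{nk}/p_n .$$
In Zhang's notation, $W(J^a)$ is $\mathbf F^{a\prime}_{\mathcal G^*\mid\mathcal G,Z=z}$.

**Theorem 4.2 (Recovery of the CASF).** *Let Assumptions 1–4 hold with $\Delta$ small, and let $X$ be $J^a$ or $J^c$. Then $W(X)$ is invertible whenever $g(z)\ge g$, and*
$$\sup_{z:\,g(z)\ge g}\ \max_{d=0,1}\ \big\|W(X)^{-1}M_d-M_d^*\big\|=O(\Delta).$$

Taking $X=J^a$ and $g=\inf_z g(z)$ gives Zhang's Theorem 4.4. The infimum is positive if $Z$ has finite support, or if $Z$ has compact support and the $\lambda_k$ are continuous in $z$. The original statement leaves its positivity implicit, but the original proof needs it to bound the derivatives of the eigenvectors uniformly in $z$. Example A.2 shows that the uniform bound is false without it. At any single $z$, no such condition is needed, because we may take $g=g(z)$.

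**Corollary 4.3 (Point Identification with Bounded Degree).** *Under Assumptions 1–4 with $\Delta=0$, for every $z$ and $d$,*
$$J_{nk}=\Bigg[\prod_{j\ne k}\frac{H-H_{jj}I}{H_{kk}-H_{jj}}\;p\Bigg]_n,\qquad M_d^*=W(J)^{-1}M_d .$$
*Hence the CASF and the treatment and spillover effects are point identified.*

This is Zhang's Corollary 4.5 in closed form. It requires neither an ordering rule nor a uniform lower bound on $g(z)$.

## 5 Conclusion

Matrix diagonalization with missing links amounts to evaluating an interpolation formula, and its stability under truncation follows from the stability of a finite product. With bounded degrees, the effects are explicit rational functions of observable moments. We have treated identification only. The sampling theory of the two-step estimator in Zhang (2020) is a separate matter, and the finite-sample behavior of an estimator based on $J^c$ remains to be studied.

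# Appendix

## A Examples

These examples justify our reading of the hypotheses. The proofs in Appendices B and C do not use them.

Split the population into groups of six. Independently, each group has no links, a perfect matching, or two triangles, with probabilities $(1-\Delta)/2$, $(1-\Delta)/2$ and $\Delta$. Each unit reports each neighbor independently with probability $1/2$. Take $K=1$, $\rho=1/2$ and $\varpi(y)=y$. Then $F=\sum_{k=0}^2\pi_kv_kv_k'$ and $p=\sum_{k=0}^2\pi_kv_k$, where
$$v_0=(1,0)',\qquad v_1=(\tfrac12,\tfrac12)',\qquad v_2=(\tfrac14,\tfrac12)'.$$
At $\Delta=0$,
$$F=\frac18\begin{pmatrix}5&1\\1&1\end{pmatrix},\qquad p=(\tfrac34,\tfrac14)'.$$
Assumption 3 therefore holds with a fixed $\delta$ for all $\Delta$ near zero. The value that the method returns for $m^*(d,s,1)$ is $p_1\,m(d,s,1)/J^a_{11}$.

**Example A.1 (Joint Independence).** Let $\Delta=0$, $\varepsilon=T^*(-1)^{T+\tilde T}$ and $Y=T^*+\varepsilon$. Given $T^*$, the error is independent of $(\mathcal N_j^*,\mathcal N_j)$, and also of $(\mathcal N_j^*,\tilde{\mathcal N}_j)$, for every unit $j$. This is because each pair reveals at most one of the two reports that determine $\varepsilon$.

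Here $\lambda=(0,1)$, $m(d,s,1)=m^*(d,s,1)=1$ and $G=I/4$. So $H$ has the same eigenvectors as $8F$, whose eigenvalues are $3\pm\sqrt5$. Applying (3) to $8F$ gives $J^a_{11}=(1\pm1/\sqrt5)/8$, depending on the order. Neither value is $1/4$, so the method returns the wrong CASF although $\Delta=0$.

**Example A.2 (Uniform Separation).** Let $\Delta>0$, let $Z$ be uniform on $(0,1)$ and independent of everything else, and set
$$Y=(Z+2D-1)\,1\{T^*=1\}+2\cdot1\{T^*=2\}.$$
Then $(\lambda_0,\lambda_1,\lambda_2)=(0,z,2)$. Assumptions 1–4 and the third ordering rule hold, but $\inf_z g(z)=0$.

As $z\to0$ with $\Delta$ fixed, $H$ tends to $2\Delta v_2v_2'F^{-1}$, which has eigenvalues $0$ and $2\Delta v_2'F^{-1}v_2>0$. By (3), with the eigenvalues in increasing order, column $1$ of $J^a$ tends to
$$v_2\,\frac{v_2'F^{-1}p}{v_2'F^{-1}v_2}.$$
As $\Delta\to0$, the ratio tends to $(3/4)/(17/8)=6/17$. In this iterated limit, $J^a_{11}\to3/17$ and $p_1m(1,s,1)\to1/4$. The returned value of $m^*(1,s,1)$ thus tends to $17/12$, while the true value tends to $1$. The opposite order gives $17/5$. In either case, the supremum over $z$ of the error does not vanish with $\Delta$.

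## B Proofs in Section 3

**Proof of Lemma 3.1.** The variables $D$, $S$ and $S^*-S$ sum the treatments over the disjoint sets $\{i\}$, $\mathcal N$ and $\mathcal N^*\setminus\mathcal N$. By Assumption 1, given $\varepsilon$ and the three neighbor sets, they are independent with laws $b_1$, $b_T$ and $b_{T^*-T}$.

Let $\nu_k$ be the law of $\varepsilon$ given $T^*=k$. By Assumption 2, further conditioning on $(T,\tilde T)$ does not change this law. Hence
$$(D,\ S,\ S^*-S,\ \varepsilon)\ \sim\ b_1\otimes b_n\otimes b_{k-n}\otimes\nu_k\quad\text{given }\{T^*=k,\ T=n,\ \tilde T=l\}.\tag{B.1}$$

On this event, $(D,S^*,\varepsilon)$ has law $b_1\otimes b_k\otimes\nu_k$, which does not involve $(n,l)$. So the conditional mean of $\varpi(Y)$ is $\lambda_k$. The event has probability $J_{nk}\tilde Q_{lk}$ by Assumption 2. Summing over $k$ gives (1).

Also by (B.1), the pair $(D,S)$ is independent of $(T^*,S^*-S,\varepsilon)$ given $T=n$. Therefore
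$$m(d,s,n)=\mathbb E\big[r\big(d,\ s+(S^*-S),\ T^*,\ z,\ \varepsilon\big)\ \big|\ T=n\big].$$
Given $T=n$, the event $\{T^*=k,\ S^*-S=t-s\}$ has probability $b_{k-n}(t-s)J_{nk}/p_n$, and on it $\varepsilon$ has law $\nu_k$. This gives (2). ∎

## C Proofs in Section 4

**Proof of Theorem 4.1.** We compare the arguments of $\Phi$, and then insert the two choices of nodes.

**Step 1.** Discard the terms with $k>K$ in (1) and in $p_n=\sum_kJ_{nk}$. Since $P(T^*>K)\le\Delta$ and $|\lambda_k|\le L$,
$$p=J\mathbf 1+O(\Delta),\qquad F=J\tilde Q'+O(\Delta),\qquad G=J\Lambda\tilde Q'+O(\Delta).$$
The matrices $H^0$ and $F^{-1}$ are bounded by Assumptions 3 and 4, and $H^0J=J\Lambda$. Hence
$$H-H^0=(G-H^0F)F^{-1}=O(\Delta).$$

Now let $x=\lambda+O(\Delta)$. For small $\Delta$, the $x_k$ are at least $g/2$ apart. Each column of $\Phi(H,x,p)$ is then a product of $K+1$ bounded factors, each within $O(\Delta)$ of the corresponding factor in $\Phi(H^0,\lambda,J\mathbf 1)$. The latter matrix is $J$ by (3), so
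$$\Phi(H,x,p)=J+O(\Delta).\tag{C.1}$$
Since $Q$ is triangular, $H^0$ has diagonal $\lambda$. Thus $h=\lambda+O(\Delta)$, and $J^c=J+O(\Delta)$.

**Step 2.** Let $\mu_0,\dots,\mu_K$ be the complex eigenvalues of $H$, with multiplicity. A determinant is a polynomial in the entries, so for each $k$,
$$\prod_j(\lambda_k-\mu_j)=\det(\lambda_kI-H)=\det(\lambda_kI-H^0)+O(\Delta)=O(\Delta).\tag{C.2}$$
For small $\Delta$, this product is less than $(g/2)^{K+1}$ in modulus. Each of the $K+1$ disjoint discs $\{w:|w-\lambda_k|<g/2\}$ therefore contains an eigenvalue, and so contains exactly one. Call it $\mu_k$. It is real, because its conjugate is an eigenvalue in the same disc.

The other factors in (C.2) have modulus at least $g/2$, so $\mu_k=\lambda_k+O(\Delta)$. For small $\Delta$, it is also the eigenvalue nearest to $H_{kk}=\lambda_k+O(\Delta)$.

**Step 3.** Since the eigenvalues are real and distinct, we can write $p=\sum_ku_k$ with $Hu_k=\mu_ku_k$. Let $U$ have columns $u_k$. By (3) and (C.1),
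$$U=\Phi(H,\mu,p)=J+O(\Delta).$$
The column sums of $U$ are $c_k=\pi_k+O(\Delta)$, which are at least $\delta/2$ for small $\Delta$. So the normalized eigenvectors exist, and
$$Q^a=U\operatorname{diag}(c)^{-1}=Q+O(\Delta).$$
They belong to distinct eigenvalues, so $Q^a$ is invertible. Since $Q^ac=p$, we have $J^a=U$. Dividing by $p_n\ge\delta$ gives the last claim. ∎

**Proof of Theorem 4.2.** The terms of (2) with $k>K$ total at most $L\Delta/\delta$ in absolute value. Also, $X=J+O(\Delta)$ by Theorem 4.1. Hence
$$M_d=W(J)M_d^*+O(\Delta)=W(X)M_d^*+O(\Delta).\tag{C.3}$$

The factor $b_{k-n}(t-s)$ vanishes unless $k>n$ or $(t,k)=(s,n)$. So $W(X)$ is upper triangular, with bounded entries and diagonal entries $X_{nn}/p_n$. The number $Q_{nn}\ge0$ is an eigenvalue of the triangular matrix $Q$, so it is at least the smallest singular value of $Q$. Therefore $J_{nn}=Q_{nn}\pi_n\ge\delta^2$, and $X_{nn}/p_n\ge\delta^2/2$ for small $\Delta$.

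By Cramer's rule, $W(X)^{-1}$ exists and is bounded. Multiplying (C.3) by it proves the claim, with constants that depend on neither $z$ nor $d$. ∎

**Proof of Corollary 4.3.** At each $z$, apply Theorems 4.1 and 4.2 with $g=g(z)$, $\Delta=0$ and $X=J^c$. ∎
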